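# Oracle Lower Bounds for Parametric s-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabow's algorithms for arboricity, reinforcement and strength rest on parametric augmentation for s-sets, the problem of finding the least parameter value at which every rooted cut of a digraph reaches a target. In his formulation the capacities are arbitrary monotone functions. Evaluating one capacity costs 1, and obtaining the value at which one cut reaches the target (a *threshold call*) costs $m$. He achieves time $O(nm\log(n^2/m))$ for $n$ vertices and $m$ edges. We prove that in this oracle model, with no limit on the precision of the parameter, every exact algorithm has cost $\Omega(nm)$, even with randomization. So his bound is optimal for dense graphs, although a single rooted cut with polynomially bounded integer capacities can now be found in almost-linear time. More generally, with $Q$ threshold calls, $2n\le Q\le 2^{n/200}$, the optimal number of evaluations is $\Theta(nm/\log(Q/n))$. For continuous instances with a known parameter range, an oracle for arbitrary linear equations in the capacities reduces the optimal number of calls from $\Theta(n)$ to $\Theta(\sqrt m)$. Our matching upper bounds count oracle operations only.

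## 1. Introduction

Gallo, Grigoriadis and Tarjan [GGT] showed that a monotone parametric flow problem can be solved within the time bound of one preflow-push computation. Gabow [G] carried this over to rooted minimum cuts and the Hao-Orlin algorithm [HO]. The resulting problem, parametric augmentation for s-sets, is the common subroutine of his algorithms for graphic polymatroids.

Individual cuts have since become much cheaper. For polynomially bounded integer capacities, randomized time $m^{1+o(1)}$ suffices for directed minimum cut [FLSW], and also for Gabow's applications to arboricity [CFLLP, FLSW] and strength [CS]. One might expect a similar improvement for parametric augmentation itself. We show that there is none in the generality in which Gabow solved it.

Our results use Gabow's two ways of accessing an instance, evaluations and threshold calls. Both are defined at the end of this section. The lower bounds are unconditional and allow unlimited computation between oracle operations. We know of no earlier lower bound for the problem beyond the $\Omega(m)$ needed to read the capacities.

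The first result is a tradeoff. An algorithm that makes $Q\le 2^{n/200}$ threshold calls needs $\Omega(nm/\log(2+Q/n))$ evaluations, and for $Q\ge 2n$ this many suffice. At Gabow's prices the cost is $\Omega(nm)$. Hence the time bound $O(nm\log(n^2/m))$ of [G, Theorem 4.1] can be improved by at most its logarithmic factor, and for $m=\Theta(n^2)$ the complexity is $\Theta(n^3)$. The price of a call matters little: if calls cost only 1, the optimal cost is $\Theta(nm/\log n)$. The hard instances have polynomially bounded integer capacities at every parameter value. The lower bound also holds for finding when the arboricity of a graph with decreasing capacities drops to a given number.

These instances use step functions, so one may ask whether better behaved capacities or a stronger oracle would help. The second result answers both questions. Let the target be constant, and let only the edges leaving the root vary, continuously and with slopes arbitrarily close to 1. Then $\Omega(n)$ threshold calls are still needed, however large the budget for evaluations. If a call may solve any linear equation in the capacities and the parameter, $\Omega(\sqrt m)$ calls are needed. On dense graphs this is again $\Omega(n)$. In contrast, an exactly linear instance is determined by $O(m)$ evaluations.

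The third result shows that $\sqrt m$ is the right order. Given the equation oracle and an upper bound on the answer, every continuous instance can be solved with $O(\sqrt m)$ calls and $O(m^{3/2})$ evaluations. Our two algorithms use exponential time between oracle operations. Their purpose is to show that the lower bounds are tight.

The lower bounds concern exact algorithms whose cost is bounded in terms of $n$ and $m$, as Gabow's is. They use long parameter values, of $O(nm)$ bits in the first result. Long values cannot be avoided altogether, since bisection finds a $B$-bit integer answer with $O(mB)$ evaluations. The bounds do not apply to the explicit instances that arise in computing ordinary arboricity and strength.

The closest earlier lower bounds are for other problems. Hochbaum [H] showed that nonlinear resource allocation has no strongly polynomial algorithm in the comparison model. Threshold calls remove that obstacle here, and the question becomes which polynomial is correct. Chakrabarty et al. [CGJS] proved that parallel submodular minimization with polynomially many queries needs $\Omega(n/\log n)$ rounds. We borrow their plan of hiding, in each of many layers, slightly more bits than the algorithm can guess. Our layers must also cost $\Omega(m)$ each to read, and must stay hidden although the capacities are monotone. We achieve this by placing them in nested parameter intervals, a device from oracle lower bounds for convex optimization [NY]. The $\sqrt m$ lower bound uses a dense graph with geometrically decreasing capacities, in the spirit of the parametric cut examples of Carstensen [Ca] and Mulmuley [M]. The algorithms use random sampling of violated constraints [Cl] and the nesting of parametric minimum cuts [GGT].

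Section 2 proves the tradeoff. Section 3 treats nearly linear capacities. Section 4 gives the algorithm for the equation oracle. We finish this section with the definitions.

Logarithms are base 2 and $[i..j]=\{i,\dots,j\}$. We assume that $n$ is sufficiently large and $n\le m\le n^2$. Bounds refer to graphs with at most $n$ vertices and $m$ edges, and no parallel edges. For a vertex set $U$, the edges entering $U$, leaving $U$ and lying inside $U$ form the sets $\rho(U)$, $\delta(U)$ and $\gamma(U)$. A function on edges extends to edge sets by summation. An *$\bar s$-set* is a nonempty subset of $V-s$.

An instance of *parametric augmentation* consists of a digraph $G=(V,E)$, a root $s$, capacities $c_\lambda(e)\ge0$ and a target $\tau(\lambda)\ge0$, for $\lambda\ge0$. Write $d_\lambda(U)=c_\lambda(\rho(U))$ for the *in-degree* of $U$. An $\bar s$-set is *deficient* at $\lambda$ if $d_\lambda(U)<\tau(\lambda)$. Following [G] we require two properties.

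(A1) Every $\bar s$-set $U$ has a *threshold* $\lambda_U\in[0,\infty]$ such that $U$ is deficient exactly when $\lambda<\lambda_U$.

(A2) The function $c_\lambda(e)$ is nondecreasing for $e\in\delta(s)$ and nonincreasing for every other edge. Each single vertex has nondecreasing in-degree.

The task is to find $\bar\lambda=\max_U\lambda_U$. The algorithm knows $G$ and $s$. An *evaluation* returns $c_\lambda(e)$ or $\tau(\lambda)$ for a chosen $e$ and $\lambda$. A *threshold call* returns $\lambda_U$ for a chosen $U$. Unless stated otherwise an evaluation costs 1 and a call costs $m$. An algorithm must return $\bar\lambda$ with probability at least $2/3$ on every instance, and bounds on its operations must hold on every run. By Yao's principle it suffices to prove lower bounds for deterministic algorithms that are correct with probability at least $2/3$ on a random instance.

## 2. Evaluations versus threshold calls

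This section determines the number of evaluations needed for a given number of threshold calls. The hard instance has many levels, each of which marks a few edges at random. The parameter values of the next level are too well hidden to be found by searching. To reach them an algorithm must name a large set that avoids the marks, and for this it must read a constant fraction of the edges.

Fix positive integers $b$, $R$ and $D\ge2$. Put
$$N=5Rb,\qquad \theta=\lfloor 3N/4\rfloor,\qquad p=\lfloor ND/16\rfloor,\qquad H=20\cdot2^p+1 .$$
The vertices are $s$, a set $X$ of $N$ vertices and a set $T$ of $D$ vertices. Divide $X$ into $b$ *groups* of size $5R$. Let $F$ consist of all edges $vt$ with $v\in X$ and $t\in T$. For $Y\subseteq X$ let $F_Y$ be the edges of $F$ with tail in $Y$. Each group has $K=5RD$ such edges.

*Level* $i\in[1..R]$ consists of a digit $a_i\in[1..H-1]$ and a set $M_i\subseteq F$ of $b$ *marks*, one from each group. All digits and marks are uniform and independent. Define
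$$\mu_0=0,\qquad \mu_i=\mu_{i-1}+a_iH^{R-i}.$$
Then $\mu_i\le\mu_R<\mu_i+H^{R-i}$. For $\mu_{i-1}\le\lambda<\mu_i$ let $y_\lambda(e)$ be the number of sets among $M_1,\dots,M_i$ that contain $e$. In this range $y_\lambda(F)=bi$, wherever the marks lie. For $\lambda\ge\mu_R$ let $y_\lambda(e)=R$ for all $e\in F$. For $v\in X$ and $t\in T$ set
$$c_\lambda(vt)=N(R-y_\lambda(vt)),\qquad c_\lambda(sv)=DNR-1,\qquad c_\lambda(st)=Ny_\lambda(F),$$
$$\tau(\lambda)=(D-1)Ny_\lambda(F)+DN^2R-\theta .$$
Finally add a directed cycle through $T$, and edges from one vertex of $T$ to every vertex of $X$. These edges get the constant capacity $\max_\lambda\tau(\lambda)$.

Property (A2) holds because each edge $st$ gains at least as much as all of $F$ loses. An $\bar s$-set that does not contain $T$ is entered by one of the added edges, so it is never deficient. For $Y\subseteq X$, summing the edges that enter $T\cup Y$ gives
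$$d_\lambda(T\cup Y)-\tau(\lambda)=\theta-|Y|+Ny_\lambda(F_Y). \tag{1}$$
Call $Y$ *large* if $|Y|>3N/4$. By (1), $T\cup Y$ is deficient exactly when $Y$ is large and $y_\lambda(F_Y)=0$. This proves (A1).

For large $Y$ the threshold of $T\cup Y$ is $\mu_{j-1}$, where $M_j$ is the first set of marks that meets $F_Y$. If there is no such set the threshold is $\mu_R$. At most $Rb=N/5$ vertices are tails of marks, so the other vertices form a large set. Thus $\bar\lambda=\mu_R$.

We first show that reading $p$ edges gives little help in avoiding one level of marks.

**Lemma 2.1.** A deterministic procedure asks at most $p$ adaptive questions "is $e\in M_i$?" and then names a large set $Y$. The probability that $M_i\cap F_Y=\emptyset$ is at most $2^{-b}$.

**Proof.** Assume no question is repeated. The decision tree has at most $\binom ph$ leaves with $h$ positive answers. At such a leaf the marks of $h$ groups are known. Let $\alpha_l$ be the fraction of group $l$ that lies outside the set $Y$ named at the leaf. Then $\sum_l\alpha_l<b/4$.

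The probability of reaching this leaf with $M_i\cap F_Y=\emptyset$ is at most $K^{-h}\prod\alpha_l$, the product being over the other $b-h$ groups. Since $\alpha\le \mathrm e^{4\alpha}/(4\mathrm e)$ for every $\alpha$, this is at most
$$K^{-h}(4\mathrm e)^{h-b}\mathrm e^{b}=4^{-b}(4\mathrm e/K)^h.$$
Sum over all leaves and use $p\le bK/16$. The total is at most $4^{-b}(1+4\mathrm e/K)^p\le4^{-b}\exp(\mathrm eb/4)$. This is at most $2^{-b}$ because $\mathrm e/4<\ln2$. ∎

Now fix a deterministic algorithm, and append an evaluation at the value it outputs. We divide its run into *stages* $1,\dots,R$. In stage $i$, the *digit* of an evaluation at $\lambda$ is $a=\lfloor(\lambda-\mu_{i-1})/H^{R-i}\rfloor$. The evaluation *succeeds* if $a=a_i$. A call *succeeds* if its argument is $T\cup Y$, where $Y$ is large and $F_Y$ avoids $M_1,\dots,M_i$. Every other operation *fails*.

The first success ends the stage, and that operation is posed again as the first operation of the next stage. An evaluation at $\mu_R$ succeeds in every stage. Hence a correct run completes all $R$ stages.

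Consider what the failures of stage $i$ reveal, given levels $1,\dots,i-1$.

- A failed call has a known answer. It is $\mu_{i-1}$ if the argument is $T\cup Y$ with $Y$ large and $F_Y$ avoiding the earlier marks. Otherwise the earlier levels determine it.
- An evaluation with $a>a_i$ has $\lambda>\mu_R$, where all values are known.
- An evaluation with $a<a_i$ has $\lambda<\mu_i$. Its answer depends only on whether one edge belongs to $M_i$.

By induction, the run up to the start of stage $i$ is determined by levels $1,\dots,i-1$.

Put $q=\lfloor2^b/20\rfloor$. A completed stage is *short* if it contains at most $p$ evaluations and at most $q$ calls.

**Lemma 2.2.** Stage $i$ is short with probability at most $1/10$.

**Proof.** Condition on the earlier levels. Define a simulated stage in which nothing succeeds. It answers an evaluation with $a=a_i$ as if $a>a_i$, and answers every call as if it had failed. Stop the simulation before evaluation $p+1$ or call $q+1$, or when the algorithm has no next operation. The real stage agrees with the simulation until the first successful operation is posed. So if the stage is short, the simulation poses an operation that would have succeeded.

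Fix $M_i$. The simulation is then a binary decision tree in which each evaluation tests whether $a<a_i$. The tree has fewer than $2^p$ evaluation nodes, each with one digit. The probability that one of these digits equals $a_i$ is at most $2^p/(H-1)=1/20$.

Fix $a_i$ instead. The argument of the $j$th simulated call is then produced by at most $p$ questions about $M_i$. By Lemma 2.1 that call would succeed with probability at most $2^{-b}$. The $q$ calls contribute at most $1/20$ in total. ∎

**Theorem 2.1.** An algorithm for parametric augmentation that makes at most $Q\le2^{n/200}$ threshold calls needs $\Omega(nm/\log(2+Q/n))$ evaluations. This holds even if all capacities and targets are polynomially bounded integers and all thresholds are integers of $O(nm)$ bits.

**Proof.** Choose
$$b=28+\lceil2\log(1+Q/n)\rceil,\qquad R=\lfloor n/(50b)\rfloor,\qquad D=\lceil m/(2n)\rceil+1.$$
The bound on $Q$ gives $50b\le n$. Hence $R\ge n/(100b)$ and $n/20\le N\le n/10$. The graph has at most $n$ vertices and at most $3ND\le m$ edges, and $p=\Theta(m)$. Every threshold is an integer below $H^R=2^{O(nm)}$. Also
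$$qR\ge \frac{2^bn}{4000b}\ge\frac{2^{b/2}n}{4000}\ge4Q .$$

Let the algorithm make at most $P$ evaluations. By Lemma 2.2 and Markov's inequality, the probability of $R/2$ or more short stages is at most $1/5$. So some correct run has more than $R/2$ stages that are not short. Each of them contains at least $p$ failed evaluations or at least $q$ failed calls.

An operation fails in at most one stage, and in this run the appended evaluation never fails. Thus $P/p+Q/q>R/2$. Since $Q/q\le R/4$ we get $P>pR/4=\Omega(nm/b)$. ∎

**Corollary 2.1.** Every algorithm for parametric augmentation has cost $\Omega(nm)$. If a threshold call costs 1 instead of $m$, the cost is $\Omega(nm/\log n)$.

**Proof.** An algorithm of cost at most $nm$ has $Q\le n$ in the first case and $Q\le n^3$ in the second. Apply Theorem 2.1. ∎

The tradeoff is attained by sampling. For $Q\ge2n$ let $q'=\lfloor Q/(n+1)\rfloor$. The following procedure stops early if no set is deficient or $\lambda$ becomes infinite.

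> $\lambda\leftarrow0$;
> **repeat** $\lceil(n+1)/\log(q'+1)\rceil$ **times begin**
> &emsp;evaluate $\tau$ and all capacities at $\lambda$;
> &emsp;draw $q'$ deficient sets, uniformly and independently;
> &emsp;$\lambda\leftarrow$ the largest of their thresholds; **end**;
> **return** $\lambda$;

**Theorem 2.2.** For $2n\le Q\le2^n$, parametric augmentation can be solved with at most $Q$ threshold calls and $O(nm/\log(Q/n))$ evaluations.

**Proof.** The operation counts are immediate, and $\lambda\le\bar\lambda$ throughout. Among $q'+1$ independent draws, the last has strictly the largest threshold with probability at most $1/(q'+1)$. So each iteration divides the expected number of deficient sets by at least $q'+1$. This number starts below $2^{n-1}$, so its expectation ends below $1/4$. When it is zero, $\lambda=\bar\lambda$. ∎

Taking $Q=2n$ and $Q=\lceil nm/\log n\rceil$ shows that both bounds of Corollary 2.1 are tight.

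The hard instance also has a direct meaning for graphic polymatroids. Consider an undirected graph with nonincreasing capacities $x_\lambda$, and a fixed number $k$. Let $r$ be the graphic rank function. The vector $x_\lambda$ lies in the polymatroid $P(kr)$, that is, its fractional arboricity is at most $k$, exactly when every nonempty vertex set $W$ satisfies
$$x_\lambda(\gamma(W))\le k(|W|-1).$$
Here a threshold call returns the least $\lambda$ at which a chosen $W$ satisfies its inequality.

**Corollary 2.2.** The bounds of Theorem 2.1 and Corollary 2.1 hold for finding the least $\lambda$ with $x_\lambda\in P(kr)$ by evaluations and threshold calls.

**Proof.** Let $k=DNR-1$. On $X\cup T$ take the edges of $F$, undirected, with their capacities $c_\lambda$. Add a path through $T$ in which one edge has capacity $k-\theta$ and the others have capacity $k$.

For $W=T\cup Y$ the slack $k(|W|-1)-x_\lambda(\gamma(W))$ equals the right side of (1). If $W$ contains some but not all of $T$, the path contributes at most $k(|W\cap T|-1)$, and each vertex of $W\cap X$ contributes at most $(D-1)NR\le k$. If $W$ misses $T$ it spans no edge. So every set has the same threshold as before, and each operation can be simulated by at most one operation of the same kind on the digraph. ∎

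## 3. Nearly linear capacities

This section bounds the number of calls for a narrow class of instances, and against a stronger oracle.

An instance is *continuous* if its capacities and target are continuous. For such an instance an *equation call* takes a function
$$\Phi(\lambda)=\alpha+\alpha_0\lambda+\alpha_\tau\tau(\lambda)+\sum_e\alpha_ec_\lambda(e)$$
with arbitrary real coefficients, and two points $a<a'$. If $\Phi(a)<0<\Phi(a')$ it returns a zero of $\Phi$ between them. Otherwise it reports failure. An algorithm must be correct whichever zero is returned. Equation calls can, for example, invert a capacity or find where two cuts become equal.

Fix $0<\eta\le1$. An instance is *nearly linear* if it has the following properties.

- The target and all capacities outside $\delta(s)$ are constant.
- The capacities in $\delta(s)$ are continuous and piecewise linear, with slopes in $[1-\eta,1+\eta]$.
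- $\bar\lambda<2$.

We describe the hard instance in terms of an auxiliary variable $z$, with $\lambda$ a randomly distorted copy of $z$. The distortion makes evaluations slow to locate $\bar\lambda$. An equation call can bypass the distortion, but only as far as the algorithm knows the critical value of $z$. That value will encode a random cut, one vertex per scale.

Fix positive integers $N$ and $L$. There are $NL$ *levels*. Level $l$ has a sign $\xi_l\in\{-1,1\}$. The scales are
$$r_1=\tfrac12,\qquad h_l=\frac{\eta r_l}{10},\qquad r_{l+1}=\frac{h_l}{10(N+2)},\qquad \epsilon_j=\frac{h_{jL}}{N+2}\quad(j\in[1..N]).$$
Level $jL$ is called *major*. It also has a sign $\sigma_j\in\{-1,1\}$ and a height $u_j\in\{h_{jL},2h_{jL}\}$. All signs and heights are uniform and independent.

Put $z_1=1$. Let $z_{l+1}=z_l-\sigma_j\epsilon_j$ if $l=jL$, and $z_{l+1}=z_l$ if $l$ is not major. Write
$$z^*=z_{NL+1}=1-\sum_j\sigma_j\epsilon_j.$$
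Let $Z_l$ be the open interval $(z_l-r_l,z_l+r_l)$. Let $\varphi_l(z)$ equal 1 for $|z-z_l|\le r_l/2$, equal 0 outside $Z_l$, and be linear on the two remaining intervals. Our scales ensure that $\varphi_l=1$ on the closure of $Z_{l+1}$.

Define $x_j=(1-\sigma_j)/2\in\{0,1\}$ and
$$\omega_j=\sigma_j\epsilon_j(1+x_1+\dots+x_j)-(N-j)\epsilon_jx_j .$$
Note that $\omega_j$ depends only on $\sigma_1,\dots,\sigma_j$, and $|\omega_j|\le(N+1)\epsilon_j<h_{jL}$.

The digraph has vertices $s,t,v_1,\dots,v_N$ and $(N+1)^2$ edges. The target is $\tau=N+1$. The constant capacities are
$$c(v_jt)=1,\qquad c(tv_j)=N+1,\qquad c(v_iv_j)=c(v_jv_i)=\epsilon_i\quad(i<j).$$
At the parameter value $\lambda=g(z)=z+\sum_l\xi_lh_l\varphi_l(z)$, the remaining capacities are
$$c_\lambda(sv_j)=z+\sigma_ju_j\varphi_{jL}(z),\qquad c_\lambda(st)=z+\sum_j(x_ju_j+\omega_j)\varphi_{jL}(z).$$

**Lemma 3.1.** This is a nearly linear instance of parametric augmentation, and $\bar\lambda=g(z^*)$.

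**Proof.** On each linear piece at most one $\varphi_l$ has nonzero slope, and that slope is $\pm2/r_l$. So as functions of $z$, $g$ has slopes within $\eta/5$ of 1, and the capacities in $\delta(s)$ have slopes within $3\eta/5$ of 1. Hence $g$ is an increasing bijection of $[0,\infty)$, and the slopes with respect to $\lambda$ lie in $[1-\eta,1+\eta]$. This gives (A2).

An $\bar s$-set without $t$ is entered by an edge $tv_j$ and is never deficient. The in-degree of any other $\bar s$-set is continuous and strictly increasing. This gives (A1). Since $g(z^*)<3/2$, it remains to show that at $z^*$ the least in-degree of a set containing $t$ is exactly $N+1$. Every $\varphi_l$ equals 1 at $z^*$.

Let $U^*=\{t\}\cup\{v_j\mid x_j=1\}$. Take any other $\bar s$-set $U$ containing $t$, and let $v_j$ be the first vertex on which $U$ and $U^*$ differ. Add $v_j$ to $U-v_j$. For $i<j$ the edges between $v_i$ and $v_j$ change the in-degree by $\sigma_i\epsilon_i$. For $i>j$ they change it by $\pm\epsilon_j$. So the total change is within $(N-j)\epsilon_j$ of
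$$z^*-1+\sigma_ju_j+\sum_{i<j}\sigma_i\epsilon_i=\sigma_ju_j-\sum_{i\ge j}\sigma_i\epsilon_i .$$
We have $\sum_{i\ge j}\epsilon_i\le2\epsilon_j$ and $u_j\ge(N+2)\epsilon_j$, so the change has sign $\sigma_j$. Thus making $U$ agree with $U^*$ at $v_j$ lowers its in-degree. It follows that $U^*$ is the minimizer.

For $i<j$, the indicator of $x_i\ne x_j$ is $x_i+\sigma_ix_j$. Therefore the in-degree of $U^*$ at $z^*$ is
$$z^*+\sum_j(x_ju_j+\omega_j)+\sum_jx_j(z^*-u_j)+\sum_j(1-x_j)+\sum_{i<j}\epsilon_i(x_i+\sigma_ix_j).$$
Substituting for $z^*$ and collecting the terms in each $\epsilon_i$ gives
$$N+1+\sum_i\bigl(\omega_i-\sigma_i\epsilon_i(1+x_1+\dots+x_i)+(N-i)\epsilon_ix_i\bigr),$$
which equals $N+1$. ∎

Write $I_l=g(Z_l)$. These open intervals are nested and contain $\bar\lambda$. The interval $I_l$ has center $z_l+\sum_{i<l}\xi_ih_i$ and radius $r_l$. Levels $1,\dots,l-1$ determine $I_l$, and they determine the whole instance outside $I_l$.

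We specify the equation oracle as follows. Among the zeros in $[a,a']$ that lie in the fewest intervals $I_l$, it returns the least. Threshold calls need no separate treatment. A set without $t$ has threshold 0. A set $U$ with $t$ has $d_0(U)\le N+2N\epsilon_1<\tau<d_2(U)$, so its threshold is the answer to an equation call on $[0,2]$.

We reveal the levels in order, as they become needed. Let $l$ denote the first unrevealed level. Both loops below also stop when no levels remain.

> for an evaluation at $\lambda$:
> &emsp;**while** $\lambda\in I_l$ **do** reveal level $l$;
>
> for an equation call:
> &emsp;treat $a$ and $a'$ as evaluations;
> &emsp;**if** $\Phi(a)<0<\Phi(a')$ **then**
> &emsp;&emsp;**while** $\Phi$ has no zero in $[a,a']-I_l$ **do** reveal level $l$;

Each test, and each answer, is determined by the levels already revealed. So at every moment the other levels are still uniform and independent.

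**Lemma 3.2.** Conditional on the past, the first loop reveals at most 2 levels in expectation, and the second at most $4L$.

**Proof.** The two values of $\xi_l$ give disjoint intervals $I_{l+1}$, since $h_l>r_{l+1}$. So the first loop continues past each level with probability at most $1/2$.

For the second loop it suffices to show that it continues past a major level $l=jL$ with probability at most $3/4$. Write $r=r_{l+1}=\epsilon_j/10$ and $h=h_l$. Absorb the constant functions into $\alpha$, so that
$$\Phi(\lambda)=\alpha+\alpha_0\lambda+\alpha_tc_\lambda(st)+\sum_{i=1}^N\alpha_ic_\lambda(sv_i).$$
Let $A=\alpha_0+\alpha_t+\alpha_1+\dots+\alpha_N$. At the endpoints of $Z_{l+1}$ the functions $\varphi_1,\dots,\varphi_l$ equal 1 and the later ones vanish. Hence the values of $\Phi$ at the left and right endpoints of $I_{l+1}$ are $B+Y-Ar$ and $B+Y+Ar$. Here $B$ is determined by $\xi_l$ and the earlier levels, and
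$$Y=-A\sigma_j\epsilon_j+\alpha_j\sigma_ju_j+\alpha_t(x_ju_j+\omega_j).$$

Suppose the loop continues. The points $a,a'$ lie outside $I_{l+1}$, and every zero between them lies inside it. So $\Phi$ is negative at the left endpoint and positive at the right endpoint. That is,
$$|B+Y|<Ar. \tag{2}$$
In particular $A>0$, and we may scale $\Phi$ so that $A=1$.

Fix $\xi_l$ and suppose that (2) holds for all four choices of $(\sigma_j,u_j)$. Then any two of the four values of $Y$ differ by less than $2r$. Comparing the two heights for $\sigma_j=1$ gives $|\alpha_j|h<2r$. Comparing them for $\sigma_j=-1$ gives $|\alpha_t-\alpha_j|h<2r$. Thus $|\alpha_t|h<4r$. Now compare the two signs at height $h$. Since $|\omega_j|<h$, the two values of $Y$ differ by at least
$$2\epsilon_j-2|\alpha_j|h-3|\alpha_t|h>20r-4r-12r=4r.$$
This is a contradiction, so at least one of the four choices stops the loop. ∎

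**Theorem 3.1.** Suppose an algorithm solves all nearly linear instances with at most $P$ evaluations and at most $Q$ threshold and equation calls. Then $Q=\Omega(\sqrt m)$, with a constant independent of $P$ and $\eta$.

**Proof.** Take $N=\lfloor\sqrt m\rfloor-2$ and $L=P+2Q+1$. Append an evaluation at the output. If the output is correct, this evaluation reveals all remaining levels. So the expected number of revealed levels is at least $2NL/3$. By Lemma 3.2 it is at most $2L+4LQ$. Hence $Q\ge N/6-1/2$. ∎

Against threshold calls alone the edges $v_iv_j$ are unnecessary. This gives a stronger bound for sparse graphs.

**Theorem 3.2.** Suppose an algorithm solves all nearly linear instances with at most $P$ evaluations, at most $Q$ threshold calls and no equation calls. Then $Q=\Omega(n)$, with a constant independent of $P$ and $\eta$.

**Proof.** Take $N=\lfloor(n-2)/3\rfloor$ and $L=P+2Q+1$. Modify the construction by deleting the edges $v_iv_j$, and setting every $z_l$ to 1 and every $\omega_j$ to 0. There are now $3N+1\le m$ edges. At $z^*=1$, an $\bar s$-set $U$ containing $t$ has in-degree
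$$N+1+\sum_jx_ju_j+\sum_{v_j\in U}\sigma_ju_j.$$
The minimum is $N+1$, so Lemma 3.1 still holds.

In the proof of Lemma 3.2, a threshold call has $\alpha_t=1$, $\alpha_j\in\{0,1\}$ and $A\le N+1$. Now $Y=(\alpha_j\sigma_j+x_j)u_j$. For either value of $\alpha_j$, one sign $\sigma_j$ gives $Y=0$ and the other gives $Y=u_j$. Since $u_j\ge h>2Ar$, at most one sign satisfies (2). So Lemma 3.2 still holds, and $Q\ge N/6-1/2$ as before. ∎

Only sets containing $t$ are ever deficient in these instances. Both theorems therefore apply to the networks of [GGT] as well, for the problem of finding the least $\lambda$ at which the maximum flow from $s$ to $t$ reaches a given value.

## 4. Parametric augmentation with equation calls

This section shows that Theorem 3.1 is tight. We consider any continuous instance, with a known finite bound $\Lambda\ge\bar\lambda$. The algorithm first narrows the parameter range until a minimum cut can change only in large pieces. Then it runs Newton's method, repeatedly moving to the threshold of a minimum cut.

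Connectivity and degrees in this section refer to the undirected multigraph underlying $G-s$. The *volume* of a vertex set is the sum of its degrees, so the total volume is at most $2m$. For disjoint $Z,X\subseteq V-s$ define
$$\Delta_{Z,X}(\lambda)=d_\lambda(X\cup Z)-d_\lambda(X)=\sum_{v\in Z}d_\lambda(v)-c_\lambda\bigl(\gamma(X\cup Z)-\gamma(X)\bigr).$$
The last expression and (A2) give three properties.

(i) $\Delta_{Z,X}(\lambda)$ is nondecreasing in $\lambda$ and nonincreasing in $X$.

(ii) It depends on $X$ only through the neighbors of $Z$ that belong to $X$.

(iii) It is the sum of $\Delta_{Z',X}(\lambda)$ over the connected components $Z'$ of $Z$.

Let $b=\lceil\sqrt m\rceil$. A *light set* is a connected $\bar s$-set of volume at most $b$. A *light pair* $(Z,X)$ consists of a light set $Z$ and a set $X$ of its outside neighbors. There are at most $n3^b$ light pairs. To see this, search $Z$ from one of its vertices. For each of the at most $b$ edge ends scanned, record whether the other end is in $Z$, in $X$ or in neither. The starting vertex and this record determine the pair.

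The algorithm maintains bounds $\lambda^-\le\bar\lambda\le\lambda^+$. A light pair is *active* if $\Delta_{Z,X}(\lambda^-)<0<\Delta_{Z,X}(\lambda^+)$. At each new parameter value the algorithm evaluates the target and all capacities, which is enough to perform every test below. Random choices are uniform.

> $\lambda^-\leftarrow0$; $\lambda^+\leftarrow\Lambda$;
> **while** some light set is deficient at $\lambda^-$ **do**
> &emsp;$\lambda^-\leftarrow\lambda_Z$ for a random such set $Z$;
> **while** some light pair is active **do begin**
> &emsp;$\mu\leftarrow$ a zero of $\Delta_{Z,X}$ in $(\lambda^-,\lambda^+)$, for a random active pair $(Z,X)$;
> &emsp;**if** some set is deficient at $\mu$ **then** $\lambda^-\leftarrow\mu$ **else** $\lambda^+\leftarrow\mu$; **end**;
> $\lambda\leftarrow\lambda^-$;
> **while** some set is deficient at $\lambda$ **do begin**
> &emsp;$U\leftarrow$ an inclusion-minimal $\bar s$-set among those minimizing $d_\lambda$;
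> &emsp;$\lambda\leftarrow\lambda_U$; **end**;
> **return** $\lambda$;

The returned value is at most $\bar\lambda$ and has no deficient set, so it equals $\bar\lambda$.

**Lemma 4.1.** The third loop makes at most $4\sqrt m$ iterations.

**Proof.** Let it choose sets $U_1,U_2,\dots$ at values $\lambda_1<\lambda_2<\cdots$. These values lie in $[\lambda^-,\lambda^+]$. For $i<j$ the set $U_i$ is not deficient at $\lambda_j$, so the sets are distinct.

We claim that if $i<j$ and $U_i$ meets $U_j$, then $U_j\subset U_i$. Put $Z=U_j-U_i$. The choice of $U_i$ gives $\Delta_{Z,U_i}(\lambda_i)\ge0$. By (i), $\Delta_{Z,U_i\cap U_j}(\lambda_j)\ge0$. So $U_i\cap U_j$ also minimizes $d_{\lambda_j}$, and the minimality of $U_j$ proves the claim. Thus the sets form a forest under inclusion.

Each $U_i$ is connected, since otherwise one of its components would be a smaller minimizer. It is deficient at $\lambda_i$, so it was deficient when the first loop ended. Hence it is not light. In particular every leaf of the forest has volume greater than $b$.

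Next suppose $U_i$ has exactly one child $U_j$, and put $Z=U_i-U_j$. At $\lambda_j$ the child is deficient and the parent is not, so $\Delta_{Z,U_j}(\lambda_j)>0$. By (iii), some component $Z'$ of $Z$ has $\Delta_{Z',U_j}(\lambda_j)>0$. By (ii) and the minimality of $U_i$,
$$\Delta_{Z',U_j}(\lambda_i)=d_{\lambda_i}(U_i)-d_{\lambda_i}(U_i-Z')<0.$$
If $Z'$ were light, then by (i) and (ii) it would form an active pair with its neighbors in $U_j$. No such pair remains after the second loop. So $Z'$ has volume greater than $b$.

The leaves and the sets $Z'$ are pairwise disjoint. Therefore at most $2m/b\le2\sqrt m$ nodes of the forest have fewer than two children. The other nodes are no more numerous than the leaves. ∎

**Theorem 4.1.** A continuous instance with a known finite upper bound on $\bar\lambda$ can be solved with $O(\sqrt m)$ threshold and equation calls and $O(m^{3/2})$ evaluations.

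**Proof.** Each iteration of any loop uses one call and at most $m+1$ evaluations. As in Theorem 2.2, an iteration of the first loop at least halves the expected number of deficient light sets.

In the second loop an inactive pair stays inactive, by (i). For each active pair consider the zero that the oracle would return. Let $\nu$ of these zeros lie below $\bar\lambda$, and let $\nu'$ be the number of others. Choosing a zero of the first kind deactivates every pair whose zero is no larger. Choosing one of the second kind deactivates every pair whose zero is no smaller. So the expected number of pairs deactivated is at least
$$\frac{\nu^2+\nu'^2}{2(\nu+\nu')}\ge\frac{\nu+\nu'}4 .$$

The first two loops thus make $O(\log(n3^b))=O(\sqrt m)$ iterations in expectation. Lemma 4.1 bounds the third loop. Stopping after three times the resulting bound gives the stated counts on every run, with success probability at least $2/3$. ∎

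If an equation call is charged $m$, like a threshold call, Theorems 3.1 and 4.1 show that the optimal oracle cost for these instances is $\Theta(m^{3/2})$. With threshold calls alone it is $\Theta(nm)$, by Theorems 3.2 and 2.2. For dense graphs both are $\Theta(n^3)$, which is the running time of Gabow's algorithm.
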